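# Understanding Neuron Death in ReLU Networks through a Ballot Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training can switch a ReLU neuron off on every training input. Wang and Ma showed, for a dataset with two distinct points, that the proportion of neurons escaping this fate controls the later training phases and the final classifier. They bounded this proportion between two constants. In this work, we determine it exactly for high-dimensional data. Consider a two-layer ReLU network trained by Gradient Flow from small random initialization, on $n\to\infty$ nearly unit inputs whose pairwise inner products are $\cos\Delta+o(1/\log n)$. The labels are arbitrary, with limiting mean $\bar y\in(0,1)$. We prove that the fraction of minority-sign neurons that die in the first phase converges to an explicit hypergeometric function of $\bar y$ and $\Delta$. When $1/\cos\Delta$ is an integer, this fraction is $\bar y^{\,2/\cos\Delta-1}$. In particular it is $\bar y^{\,3}$ for a network with biases on random unit vectors, in any dimension $d\gg\log^3 n$. The proof reduces the life of a neuron to a deformation of Bertrand's ballot problem, which we solve. The tolerance $o(1/\log n)$ is sharp. For exactly equiangular inputs we follow training to infinite time and find the exact fraction of the maximum margin that Gradient Flow attains.

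## 1 Introduction

Under small initialization, the training of a ReLU network begins with a short phase in which the neurons turn while the predictions stay near zero [16]. Some neurons finish this phase inactive on all training inputs, and they take no further part in learning. The network that fits the data is therefore narrower than the one that was initialized, and the two classes need not lose neurons equally.

Wang and Ma [21] showed how much this asymmetry matters. Their data consist of copies of two unit vectors at a small angle $\Delta$, with $p$ positive copies per negative one. Let $\alpha$ be the ratio of living negative neurons to living positive neurons after the first phase. The length of their second phase scales as $p^{1/(1-\alpha\cos\Delta)}$, and their limiting direction is an explicit function of $\alpha$. About $\alpha$ itself they prove $0.258\le\alpha\le0.977$, a range that does not involve $p$. This suggests a question:

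> *When the training inputs are distinct, how do the imbalance $p$ and the angle $\Delta$ determine $\alpha$?*

Averaging over the data does not answer it. As we will see, the majority class drives a minority neuron off all but a few of the $n$ inputs, and those few decide whether it lives.

**In this work**, we answer the question for all nearly equiangular datasets. These include standard models of high-dimensional inputs with a nonzero mean or a bias coordinate. First, we solve a **ballot problem** in which the trailing side slows its own elimination. Second, we prove that the probability of neuron death converges to the solution of this problem. The resulting **law of neuron death** depends only on $p$ and $\Delta$. It holds for every labeling, and $n$ may be far larger than $d$. Third, we show that the accuracy required of the angles is **sharp**. Finally, for exactly equiangular inputs, we show that the survivors live forever and compute the **margin lost** to the dead neurons.

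## 2 Other Related Works

The probability that neurons or whole networks are dead at initialization is studied in [14, 19]. Death during training has been examined in a single-unit Gaussian model [11] and under label noise [8]. The dominance of the majority class in early training is analyzed in [2, 12].

Early alignment was described in [16] and quantified in [5]. We use an observation from [16]: in this phase, a neuron ascends its own correlation with the labels. In several settings, survival can be read off from the initialization. For orthogonal inputs [6] and orthogonally separable data [17], a neuron survives the early phase if it starts active on a point of its own class. For correlated inputs labeled by a single teacher neuron, the neurons of the wrong sign deactivate [7]. Convergence on nearly orthogonal inputs is proved in [9] for $d\gtrsim n^2$. We know of no earlier exact death probability in a regime where the two classes compete for the same neuron.

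Our probabilistic tools are classical. The ballot theorem goes back to Whitworth and Bertrand [4]. The factors $1\mp\epsilon/D$ in our deformation are those of Gillis's centrally biased walk [13], and representing an urn by exponential variables is a standard device [1]. The scale $o(1/\log n)$ is that of Berman's condition for Gaussian extremes [3]. For the end of training we use the KKT theorem of Lyu and Li [15]. That its limit points can be suboptimal was shown in [20].

## 3 Preliminaries

**Basic Notations.** We write $[n]=\{1,\dots,n\}$, $\sigma(z)=\max\{z,0\}$ and $(a)_l=a(a+1)\cdots(a+l-1)$. The standard Gaussian density and upper tail are $\phi$ and $\bar\Phi$. The hypergeometric series is ${}_2F_1(a,a';a'';x)=\sum_{l\ge0}\frac{(a)_l(a')_l}{(a'')_l\,l!}x^l$.

### 3.1 Two-layer ReLU Networks Trained by Gradient Flow

We use the model of [21]. For data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, the network and the loss are
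$$f(x;\theta)=\sum_{k=1}^m a_k\,\sigma(\langle b_k,x\rangle),\qquad \mathcal L(\theta)=\frac1n\sum_{i=1}^n e^{-y_if(x_i;\theta)}.$$
Half of the neurons are *positive*, with $a_k=\kappa_2/\sqrt m$, and half are *negative*, with $a_k=-\kappa_2/\sqrt m$. Only $\theta=(b_1,\dots,b_m)$ is trained. The $b_k(0)$ are independent and uniform on the sphere of radius $\kappa_1/\sqrt m$.

Gradient Flow (GF) means any locally absolutely continuous solution of $\dot\theta\in-\partial^\circ\mathcal L(\theta)$, where $\partial^\circ$ is the Clarke subdifferential. For almost every $t$, such a solution satisfies $\frac{d}{dt}\mathcal L=-\|\dot\theta\|^2$ [10] and
$$\dot b_k=\frac{a_k}{n}\sum_{i=1}^n y_i\lambda_i\chi_{ki}\,x_i,\qquad \lambda_i=e^{-y_if(x_i;\theta)}.\tag{1}$$
The measurable *gate* $\chi_{ki}\in[0,1]$ equals $1$ if $\langle b_k,x_i\rangle>0$ and $0$ if $\langle b_k,x_i\rangle<0$. Our results hold simultaneously for all solutions.

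### 3.2 Nearly Equiangular Data

Fix $p>1$ and $\Delta\in(0,\pi/2)$. The data and $d,m,\kappa_1,\kappa_2$ depend on $n\to\infty$. Let $n_\pm$ be the number of labels equal to $\pm1$.

**Assumption 3.1.** We have $n_+/n_-\to p$ and
$$\max_i\big|\|x_i\|^2-1\big|+\max_{i\ne j}\big|\langle x_i,x_j\rangle-\cos\Delta\big|=o(1/\log n).\tag{2}$$
Moreover, $m\to\infty$, $0<\kappa_2\le1$ and $0<\kappa_1/\kappa_2\le 1/(n^3d)$.

**Remark 3.2.** No relation between labels and inputs is assumed, and the data need not be linearly separable. The width may grow arbitrarily slowly. A network with biases on nearly orthonormal inputs $\tilde x_i$ corresponds to $x_i=(\tilde x_i,1)/\sqrt2$ and $\cos\Delta=1/2$.

## 4 Characterization of Neuron Death

**Additional Notations.** Put
$$c=\cos\Delta,\qquad \epsilon=\frac1c-1,\qquad r=\lfloor\epsilon\rfloor,\qquad \bar y=\frac{p-1}{p+1},$$
and define
$$Q(p,\Delta)=\frac{1}{{}_2F_1\!\left(\frac{r+\epsilon+1}{2},\frac{r+\epsilon+2}{2};\,r+1;\,1-\bar y^2\right)}\in(0,1).\tag{3}$$
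Following [21], Phase I is the interval $[0,T_{\rm I}]$ with $T_{\rm I}=10\sqrt{\kappa_1/\kappa_2}$. A point is *active* for neuron $k$ if $\langle b_k,x_i\rangle>0$, and a neuron is *living* if it has an active point. Let $\mathcal K_\pm$ be the sets of positive and negative neurons living at $T_{\rm I}$, and let $\alpha=|\mathcal K_-|/|\mathcal K_+|$.

For a given neuron, put $s_i=y_i\,\mathrm{sgn}(a_k)$. We call point $i$ a *friend* if $s_i=1$ and a *foe* if $s_i=-1$.

### 4.1 A Brief Overview of the Life of a Neuron

Suppose for the moment that the inputs are exactly equiangular and that $\lambda_i\equiv1$. After rescaling, the preactivations of one neuron obey
$$\dot z_i=-D+\epsilon s_i\chi_i,$$
where $D$ is the number of active foes minus the number of active friends. A negative neuron passes through three stages.

**The sweep.** At first $D$ is of order $n$. All preactivations fall together, until only the largest few remain positive. These are Gaussian extremes, so their heights above zero are asymptotically independent exponential variables.

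**The ballot.** With $i$ friends and $j$ foes left, friends fall at speed $D-\epsilon$ and foes at speed $D+\epsilon$, where $D=j-i$. By memorylessness, the next point to leave is a friend or a foe with odds $i(D-\epsilon):j(D+\epsilon)$.

**The outcome.** If $D$ drops to $\epsilon$ or below while a friend is active, the friends stop falling and the neuron survives. Otherwise it dies.

### 4.2 A Ballot Theorem

Consider the Markov chain on pairs $(i,j)$ of nonnegative integers, with $D=j-i$ and $N=i+j$, that moves as follows while $D>\epsilon$:
$$(i,j)\to(i-1,j)\ \text{ with probability }\frac{i(D-\epsilon)}{D(N+\epsilon)},\qquad (i,j)\to(i,j-1)\ \text{ with probability }\frac{j(D+\epsilon)}{D(N+\epsilon)}.\tag{4}$$
It stops on reaching $D=r$. For a starting state with $D>\epsilon$, let $P(i,j)$ be the probability that it stops at $(0,r)$.

**Theorem 4.1 (Ballot Theorem).**

**(S1)** If $\epsilon$ is an integer, then $P(i,j)=\binom{D+\epsilon}{2\epsilon+1}\big/\binom{N+\epsilon}{2\epsilon+1}$.

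**(S2)** For every $\epsilon$, we have $P(i,j)\to Q(p,\Delta)$ as $i,j\to\infty$ with $j/i\to p$.

**(S3)** We have $\bar y^{\,2/\cos\Delta-1}\le Q(p,\Delta)\le\frac43\,\bar y^{\,2/\cos\Delta-1}$. The first inequality is an equality when $1/\cos\Delta$ is an integer.

At $\epsilon=0$, the chain removes points in uniformly random order, and (S1) becomes Bertrand's formula $(j-i)/(j+i)$. The proof is in Appendix B.

### 4.3 Phase I. The Law of Neuron Death

**Theorem 4.2 (Neuron Death).** Under Assumption 3.1, the following hold with probability tending to one.

**(S1)** $|\mathcal K_+|=(1-o(1))\frac m2$ and $|\mathcal K_-|=(1-Q(p,\Delta)+o(1))\frac m2$. Hence
$$\alpha=1-Q(p,\Delta)+o(1).$$

**(S2)** Apart from $o(m)$ exceptions, the neurons outside $\mathcal K_+\cup\mathcal K_-$ never move after $T_{\rm I}$, and those inside satisfy $a_k\sum_iy_i\sigma(\langle b_k(T_{\rm I}),x_i\rangle)>0$.

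**(S3)** Apart from $o(m)$ exceptions, every negative neuron has at most $\sqrt{2\log n}$ active points at some moment of Phase I.

**Corollary 4.3 (Random Inputs).** Let $d/\log^3n\to\infty$. Draw the inputs independently of the initialization, and label them in any way with $n_+/n_-\to p$. Take $m,\kappa_1,\kappa_2$ as in Assumption 3.1. Then Theorem 4.2 applies in the following cases.

**(i)** The $\tilde x_i$ are independent uniform unit vectors and $x_i=(\tilde x_i,1)/\sqrt2$. Here $Q=\bar y^{\,3}$.

**(ii)** The coordinates of the inputs are independent copies of $Z/\sqrt{d\,\mathbb EZ^2}$, where $Z$ is sub-Gaussian and nonconstant with $\mathbb EZ\neq0$. Here $\cos\Delta=(\mathbb EZ)^2/\mathbb EZ^2$. For $0/1$ coordinates of density $1/q$, with $q\ge2$ an integer, $Q=\bar y^{\,2q-1}$.

| | $p=2$ | $p=4$ | $p=9$ | $p=99$ |
|---|---|---|---|---|
| $\cos\Delta\to1$ | 0.333 | 0.600 | 0.800 | 0.980 |
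| $\cos\Delta=1/2$ | 0.037 | 0.216 | 0.512 | 0.941 |
| $\cos\Delta=1/3$ | 0.004 | 0.078 | 0.328 | 0.904 |

*Table 1: The limiting fraction $Q$ of negative neurons that die, computed from (3).*

**Universality.** Random labels and labels produced by a linear teacher kill the same fraction of neurons. The next theorem shows that this stops being true at the scale $1/\log n$.

**Theorem 4.4 (Sharpness).** For every $q>0$, there are datasets satisfying Assumption 3.1 with $O(1/\log n)$ in place of $o(1/\log n)$ for which, with probability tending to one, at least $(1-q)m$ neurons are living at all times.

Theorem 4.2 and Corollary 4.3 are proved in Appendix C, and Theorem 4.4 in Appendix D.

### 4.4 After Phase I. Directional Convergence and the Lost Margin

Let $\bar x_\pm$ be the class means, and let $\gamma(\theta)=\min_iy_if(x_i;\theta)/\|\theta\|$ be the normalized margin.

**Theorem 4.5 (End of Training).** Suppose that Assumption 3.1 holds and that the left side of (2) is zero. With probability tending to one, the following hold.

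**(S1)** The loss tends to zero, and $\theta(t)/\|\theta(t)\|$ converges to some $\bar\theta$. The sets $\mathcal K_\pm^\infty$ of positive and negative neurons that are nonzero in $\bar\theta$ differ from $\mathcal K_\pm$ in $o(m)$ elements.

**(S2)** Put $c_\pm=c+(1-c)/n_\pm$, $c_*=c_+c_--c^2$ and $\alpha_\infty=|\mathcal K_-^\infty|/|\mathcal K_+^\infty|$. Up to a common positive factor, the neurons of $\bar\theta$ in $\mathcal K^\infty_\pm$ equal
$$v_+=\bar x_+-\frac{c}{c_-}\bar x_-,\qquad v_-=\frac{c_++c+c_*/(\alpha_\infty c_-)}{c_-+c}\,\bar x_--\bar x_+ .$$
The vector $v_+$ is active exactly on the positive points, and $v_-$ is active on all $n$ points.

**(S3)** The margin satisfies
$$\frac{\gamma(\bar\theta)}{\max_{\theta\ne0}\gamma(\theta)}=\sqrt{1-\frac{Q(p,\Delta)}2}+o(1).$$

**Deactivation and reactivation.** By Theorem 4.2 (S3), a typical surviving negative neuron is first switched off on almost the entire dataset. By (S2) above, it ends up switched on everywhere.

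**A permanent cost.** For orthonormal inputs with a bias, GF attains the fraction $\sqrt{1-\bar y^3/2}$ of the maximum margin. This deficit is fixed in Phase I, and no amount of further training removes it.

The proof is in Appendix D.

## 5 Discussion and Comparison

**Comparison with Wang and Ma [21].** We keep their network, loss and initialization scheme, and their definitions of $T_{\rm I}$ and $\alpha$. We replace their repeated points by distinct ones, so neither data assumption contains the other. The change has a large effect on $\alpha$. Copies of one point leave the active set together, and their lower bound on $\alpha$ does not depend on $p$. Distinct points leave one at a time, and (3) gives
$$1-Q(p,\Delta)\sim\frac{(r+\epsilon+1)(r+\epsilon+2)}{(r+1)\,p}\qquad(p\to\infty).$$
The end of training has the same form in both settings: putting $c_\pm=1$ in Theorem 4.5 (S2) gives their limiting direction. They state that their limit does not maximize the margin, and (S3) measures the gap in our setting.

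**Comparison with [6, 7, 9, 17].** Survival on orthogonal inputs corresponds to the limit $\Delta\to\pi/2$, where $Q\to0$. Extinction under labels of a single sign corresponds to $p\to\infty$, where $Q\to1$. Formula (3) covers the range between them. Our analysis needs only entrywise control of the Gram matrix, which is why polylogarithmic dimension suffices.

**Other losses and trained output weights.** The proof of Theorem 4.2 uses only that the weights $\lambda_i$ are positive, and nearly equal during Phase I. It therefore covers the logistic loss. It also covers the flow with $\lambda_i\equiv1$, which up to a time change is the limiting alignment flow when both layers are trained from a balanced initialization [16].

## 6 Conclusion and Future Work

On nearly equiangular data, the death of a ReLU neuron is decided by a ballot among its last few active points, and its probability is given by (3). Three questions remain. For data that are only nearly equiangular, we prove that the deaths are permanent, but we do not exclude further deaths after Phase I. We give no rate in $n$, and Gaussian extremes are known to converge slowly. Finally, we have not optimized the initialization scale. At larger scales the predictions should begin to correct the imbalance before the sweep is over, and it would be interesting to locate this crossover.

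---

# Appendix

## A Proof Preparation

Constants $C$ and those in $O(\cdot)$ depend only on $p$ and $\Delta$, and $n$ is large. Let $\delta$ be the left side of (2) plus $1/n$, and let $\kappa=\sqrt{\kappa_1/\kappa_2}\le n^{-3/2}d^{-1/2}$. Define $u$ by $n\bar\Phi(u)=1$. Then $u^2\le2\log n$, $u\to\infty$ and $\delta u^2\to0$. Also $d\to\infty$, because the Gram matrix of any fixed number of inputs is eventually nonsingular.

**The weights in Phase I.** We have $\|x_i\|\le2$, $|f(x_i;\theta(0))|\le2\kappa^2$ and $\mathcal L(\theta(0))\le2$. Since the loss decreases, (1) gives $\|\dot b_k\|\le4|a_k|$, and so $|f(x_i;\theta(t))|\le2\kappa^2+8t$. Hence $\lambda_i=1+O(\kappa)$ throughout Phase I, for every initialization.

**Rescaling.** Fix a neuron and drop the index $k$. Write $b(0)=\frac{\kappa_1}{\sqrt m}\frac{g}{\|g\|}$ with $g\sim\mathcal N(0,I_d)$. Set
$$z_i=\frac{u\|g\|\sqrt m}{\kappa_1\sqrt{1-c}}\,\langle b,x_i\rangle,$$
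and multiply time by $cu\|g\|/(n\kappa^2\sqrt{1-c})$. Then (1) becomes
$$\dot z_i=\frac1c\sum_j\langle x_i,x_j\rangle s_j\lambda_j\chi_j,\qquad z_i(0)=\frac{u\langle g,x_i\rangle}{\sqrt{1-c}}.\tag{5}$$
Let $T'$ be the rescaled value of $T_{\rm I}$. If $\sqrt d/2\le\|g\|\le2\sqrt d$, then
$$T'=\Theta\big(u\sqrt d/(n\kappa)\big),\qquad\text{so}\qquad T'\ge ud\sqrt n/C.\tag{6}$$

**Decomposition.** Let $\bar x$ be the mean of all inputs. By (2), $\langle x_i-\bar x,x_j-\bar x\rangle=(1-c)\mathbb 1_{i=j}+O(\delta)$. Thus $g_i=\langle g,x_i-\bar x\rangle/\|x_i-\bar x\|$ are standard Gaussians with correlations $O(\delta)$. Define
$$\xi_i=u(g_i-u),\qquad \tau_i(t)=\int_0^t\chi_i,\qquad D=-\sum_js_j\chi_j,\qquad N=\sum_j\chi_j,$$
$$h(t)=-u^2-\frac{u\langle g,\bar x\rangle}{\sqrt{1-c}}+\int_0^tD.$$
On $[0,T']$ we have $\langle x_i,x_j\rangle\lambda_j/c=1+\epsilon\mathbb 1_{i=j}+O(\delta)$. Therefore
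$$z_i=\xi_i-h+\epsilon s_i\tau_i+\zeta_i,\qquad |\zeta_i(0)|\le C\delta u|g_i|,\qquad|\dot\zeta_i|\le C\delta N.\tag{7}$$

Finally, let $G=\sum_js_j\sigma(z_j)$. Since $\dot z_j=0$ almost everywhere on $\{z_j=0\}$, we have $\dot G=\sum_js_j\chi_j\dot z_j$ almost everywhere.

**Lemma A.1 (Criteria for death and survival).** Assume $\sqrt d/2\le\|g\|\le2\sqrt d$.

**(S1)** Suppose that at time $t_0$ all friends have $z_i<0$ and all foes have $z_j\le M$, where $M>0$ and $t_0+2M\le T'$. Then from time $t_0+2M$ on, the neuron has no active point and does not move.

**(S2)** If $G(t_0)\ge1$ for some $t_0\le T'$, then $G\ge1/2$ on $[t_0,T']$.

*Proof.* (S1) All inner products are positive. While all friends have negative preactivation, (5) shows that every $z_i$ is nonincreasing, so this state persists forever. During Phase I, every $z_i$ falls at speed at least $1/2$ as long as some foe is active. Hence no point is active from time $t_0+2M$ on. After that, a nonzero gate $\chi_j$ would force both $z_j=0$ and $\dot z_j<0$, which can happen only on a null set of times.

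(S2) Put $v=\sum_js_j\chi_jx_j$ and $v'=\sum_js_j(\lambda_j-1)\chi_jx_j$. Then
$$c\,\dot G=\langle v,v+v'\rangle\ge-\|v'\|^2/4\ge-Cn^2\kappa^2.$$
By (6), $n^2\kappa^2T'\le Cn\kappa u\sqrt d\le Cu/\sqrt n\to0$. ∎

## B Proof of the Ballot Theorem

The chain stops within $N$ steps. So $P$ is the unique function that is harmonic for (4) and has the correct boundary values.

**Proof of (S1).** Let $F(x)=\binom{x+\epsilon}{2\epsilon+1}$, which satisfies $(x-\epsilon)F(x+1)=(x+\epsilon+1)F(x)$. For $i\ge1$ and $D>\epsilon$,
$$i(D-\epsilon)F(D+1)+j(D+\epsilon)F(D-1)=F(D)\big[i(D+\epsilon+1)+j(D-\epsilon-1)\big]=F(D)\,D\,(N-\epsilon-1).$$
Dividing by $D(N+\epsilon)F(N-1)$ gives $F(D)/F(N)$, so this ratio is harmonic. It equals $1$ when $i=0$ and $D>\epsilon$, and it equals $0$ when $D=\epsilon$ and $i\ge1$. Hence it is $P$.

**Proof of (S3).** Let $\Psi(x)$ be the hypergeometric function in (3) with argument $x$, and let $\vartheta=\epsilon-r\in[0,1)$. Euler's transformation gives $\Psi(x)=(1-x)^{-\epsilon-1/2}\,\Xi(x)$, where
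$$\Xi(x)={}_2F_1\Big(\frac{1-\vartheta}2,-\frac\vartheta2;r+1;x\Big)=\sum_{l\ge0}\binom{\vartheta}{2l}\frac{(1/2)_l}{(r+1)_l}x^l .$$
If $\vartheta=0$, then $\Xi\equiv1$. Otherwise the numbers $\binom\vartheta{2l}$ with $l\ge1$ are negative and sum to $2^{\vartheta-1}-1\ge-1/2$. Also $(1/2)_l/(r+1)_l\le1/2$ for $l\ge1$. So $|\Xi-1|\le1/4$ on the unit disc, and $\Xi\le1$ on $[0,1]$. Since $Q=\bar y^{2\epsilon+1}/\Xi(1-\bar y^2)$, (S3) follows. We also see that $\Psi$ has no zero in the open unit disc.

**Proof of (S2).** For $j-i\ge r$, put $\Lambda(i,j)=\Gamma(i+j+\epsilon+1)/(i!\,j!)$ if $i\ge0$, and $\Lambda(i,j)=0$ if $i<0$. The two probabilities in (4) are
$$\Big(1-\frac\epsilon D\Big)\frac{\Lambda(i-1,j)}{\Lambda(i,j)}\qquad\text{and}\qquad\Big(1+\frac\epsilon D\Big)\frac{\Lambda(i,j-1)}{\Lambda(i,j)}.$$
They sum to one, so for $D>\epsilon$,
$$\Lambda(i,j)=(1-\epsilon/D)\Lambda(i-1,j)+(1+\epsilon/D)\Lambda(i,j-1).$$
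This identity also holds for $i<0$, and its coefficients depend only on $D$. Consequently $\Lambda(i-l,j-l)/\Lambda(i,j)$ is harmonic for every $l\ge0$.

On the boundary, $\sum_l\Lambda(l,l+r)x^l=\Lambda(0,r)\Psi(4x)$. Write $1/\Psi(4x)=\sum_l\beta_lx^l$, which converges absolutely for $|x|<1/4$. Then $\sum_{l\le i}\beta_l\Lambda(i-l,i-l+r)=\Lambda(0,r)\mathbb 1_{i=0}$. Matching boundary values gives
$$P(i,j)=\sum_{l=0}^i\beta_l\frac{\Lambda(i-l,j-l)}{\Lambda(i,j)}=\sum_{l=0}^i\beta_l\prod_{q=0}^{l-1}\frac{(i-q)(j-q)}{(N_q+\epsilon)(N_q-1+\epsilon)},\qquad N_q=N-2q.$$
Since $D\le N_q\le N$, each factor is at most
$$\frac{N_q^2-D^2}{4N_q(N_q-1)}\le\frac14\Big(1-\frac{D^2}{N^2}\Big)\frac{D}{D-1}.$$
As $j/i\to p$, both this bound and each fixed factor tend to $(1-\bar y^2)/4<1/4$. Dominated convergence gives $P(i,j)\to1/\Psi(1-\bar y^2)=Q$. ∎

## C Proofs for Phase I

### C.1 Estimates on the Initialization

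Let $I(x)$ and $J(x)$ count the negative and the positive points with $\xi_i>x$. Their total has mean $\nu(x)=n\bar\Phi(u+x/u)$.

The Gaussian hazard rate $\psi=\phi/\bar\Phi$ satisfies $\sigma(v)\le\psi(v)\le\sigma(v)+1$ and $0<\psi'<1$. Since $\nu(0)=1$ and $-(\log\nu)'(x)=\psi(u+x/u)/u$, we get $\nu(x)\to e^{-x}$ for fixed $x$, and
$$0\le-(\log\nu)'(x)\le2,\qquad\nu(x)\ge e^{|x|/4}\qquad\text{for }x\in[-2u^2,0].\tag{8}$$
For the last bound, integrate to get $\log\nu(x)\ge|x|-x^2/(2u^2)\ge|x|/2$ on $[-u^2,0]$, and use monotonicity below $-u^2$.

**Lemma C.1 (Extremes and bulk).**

**(S1)** On every half-line $[x_0,\infty)$, the $\xi_i$ of the negative and of the positive class converge jointly in law to independent Poisson processes with intensities $\frac1{1+p}e^{-x}dx$ and $\frac p{1+p}e^{-x}dx$.

**(S2)** Fix $\eta\in(0,1/4)$ and $L\ge2$. With probability at least $1-C\eta^{-2}e^{-L/8}-o(1)$, both $I(x)/\mathbb EI(x)$ and $J(x)/\mathbb EJ(x)$ lie in $[e^{-3\eta},e^{3\eta}]$ for all $x\in[-2u^2,-L+1]$.

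*Proof.* (S1) With probability tending to one, $\max_i|g_i|\le2u$. Any fixed number $q$ of the $g_i$ have covariance $I_q+O(\delta)$. As $\delta u^2\to0$, their joint density on $[-2u,2u]^q$ is $1+o(1)$ times the standard one, uniformly in the indices. After truncation at $2u$, the joint factorial moments of the class counts in disjoint intervals therefore converge to those of the stated Poisson variables.

(S2) Let $Y_i(v)=\mathbb 1\{g_i>v\}/\bar\Phi(v)$, and let $X(v)$ be the average of $Y_i(v)-1$ over one class. The derivative of a bivariate Gaussian orthant probability with respect to the correlation is the density [18]. So if $g_i,g_j$ have correlation $\rho_{ij}$, with $i\ne j$, then
$$\mathrm{Cov}(Y_i(v),Y_j(v'))=\int_0^{\rho_{ij}}\psi(v)\psi(v')\mathcal M_\rho(v,v')\,d\rho,$$
where
$$\mathcal M_\rho(v,v')=\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho vv'-\rho^2(v^2+v'^2)}{2(1-\rho^2)}.$$
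For $|v|,|v'|\le u$ and $\rho=O(\delta)$, the function $\mathcal M_\rho$ is $O(1)$, its first derivatives are $O(\delta u)$, and its mixed derivative is $O(\delta)$. Also $\psi=O(u)$ and $\psi'=O(1)$. Hence the mixed derivative of the integrand is $O(1+\delta u^2)=O(1)$.

It follows that, for $v<v'$, the increments $Y_i(v')-Y_i(v)$ have pairwise covariances $O(\delta(v'-v)^2)$. Each has variance $1/\bar\Phi(v')-1/\bar\Phi(v)$.

Take the grid $x_l=-2u^2+l\eta$, up to the first point at or above $-L+1$, and put $v_l=u+x_l/u$. We obtain
$$\|X(v_l)-X(v_{l-1})\|_{L^2}\le C\nu(x_l)^{-1/2}+C\sqrt\delta\,(v_l-v_{l-1}).$$
Also $v_0=-u$, so $\|X(v_0)\|_{L^2}\le(n-1)^{-1/2}$. Summing and using (8),
$$\big\|\max_l|X(v_l)|\big\|_{L^2}\le C\eta^{-1}e^{-L/8}+C\sqrt\delta\,u+o(1).$$
By Markov's inequality, $\max_l|X(v_l)|\le\eta/2$ with the stated probability. Between grid points, monotonicity and (8) cost a further factor $e^{\pm2\eta}$. ∎

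### C.2 The Ideal Race

For an offset $w\in\mathbb R$, define a piecewise linear function $H$ by $H(0)=-L$ and
$$\dot H=\max\{J(B)-I(A),\,\epsilon\},\qquad A(t)=H(t)-\epsilon t-w,\qquad B(t)=H(t)+\epsilon t+w,\tag{9}$$
where $\dot H$ is the right derivative. The *fronts* $A$ and $B$ satisfy $\dot A\ge0$ and $\dot B\ge2\epsilon$. So there is a first time $t^\dagger$ with $J(B)-I(A)\le\epsilon$, and $A$ is constant from then on. We say that the race is *lost* if $I(A(t^\dagger))=0$, and *won* otherwise. The outcome depends only on $g$.

**Lemma C.2.** If $pe^{-2w}>1$, then $\lim_{L\to\infty}\lim_{n\to\infty}\mathbb P(\text{lost})=Q(pe^{-2w},\Delta)$.

*Proof.* The outcome depends on finitely many points. It is locally constant at configurations where no point lies at a starting front and no two points are passed simultaneously. This holds almost surely for the Poisson processes of Lemma C.1, so we may compute with them.

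The initial counts $I(A(0))$ and $J(B(0))$ are independent Poisson variables with means $\frac1{1+p}e^{L+w}$ and $\frac p{1+p}e^{L-w}$. Given the counts, the distances of the points above their fronts are independent standard exponentials.

When the counts are $(i,j)$ and $D=j-i>\epsilon$, the fronts have speeds $D-\epsilon$ and $D+\epsilon$. They pass points at rates $i(D-\epsilon)$ and $j(D+\epsilon)$, whose sum is $D(i+j+\epsilon)$. After each passage, the remaining distances are again independent exponentials. Hence the counts follow the chain (4).

As $L\to\infty$, the initial counts diverge and their ratio tends to $pe^{-2w}$ in probability. Now apply Theorem 4.1 (S2). ∎

### C.3 Comparison with the True Dynamics

Choose $\eta>0$ so small that $e^{9\eta}<2$ and $(pe^{-9\eta}-e^{9\eta})/(1+p)>\bar y/2$. Next choose $L\ge2$ with $(8/\bar y)e^{-L/4}<\eta/\epsilon$, and then $M\ge1$. Put
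$$T=(M+4)/\epsilon,\qquad W=\sqrt{T(M+3)}.$$
Let $\mathcal E$ be the event that the following hold.

- **(E1)** $\sqrt d/2\le\|g\|\le2\sqrt d$, $\max_i|g_i|\le2u$ and $|h(0)+u^2|\le u^2/2$.
- **(E2)** For all $x\in[-2u^2+1,-L]$, we have $J(x+3\eta)-I(x-3\eta)\ge\frac{\bar y}2\nu(x)$ and $I(x-3\eta)+J(x-3\eta)\le2\nu(x)$.
- **(E3)** $\sum_i\sigma(\xi_i+L+1)\le M$.
- **(E4)** At most $u$ of the $\xi_i$ exceed $-L-W-\epsilon T-1$.

Condition (E2) follows from Lemma C.1 (S2), (8) and the choice of $\eta$. Conditions (E3) and (E4) are controlled by Lemma C.1 (S1). Thus
$$\limsup_{M\to\infty}\ \limsup_{n\to\infty}\ \mathbb P(\mathcal E^c)\le C\eta^{-2}e^{-L/8}.\tag{10}$$

**Lemma C.3 (Comparison).** On $\mathcal E$, for large $n$, every solution has the following properties.

**(S1)** If the neuron is positive, then $G(0)\ge1$.

**(S2)** If it is negative and the race with $w=4\eta$ is lost, then it is dead and motionless from time $T+2M$ on.

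**(S3)** If it is negative and the race with $w=-4\eta$ is won, then $G(t)\ge1$ for some $t\le T$.

*Proof.* By (6), $T+2M<T'$. By (7) and (E1),
$$\max_i|\zeta_i(t)|\le C\delta\Big(u^2+\int_0^tN\Big).\tag{11}$$

*Step I. Positive neurons.* By (7), (E2), (E3) and $\nu\ge1$ on the negative half-line,
$$G(0)\ge\int_{h(0)}^\infty\big(J(x+3\eta)-I(x-3\eta)\big)dx\ge\frac{\bar y}2\big(-L-h(0)\big)-M\ge1.$$
From now on the neuron is negative, so $I$ counts friends and $J$ counts foes.

*Step II. The sweep.* Consider the maximal initial interval on which $\epsilon t\le\eta$, $\max_i|\zeta_i|\le\eta$ and $h\in[-2u^2+1,-L]$. There $|z_i-\xi_i+h|\le2\eta$, so (E2) gives
$$\dot h=D\ge\tfrac{\bar y}2\nu(h),\qquad N\le2\nu(h)\le\tfrac4{\bar y}\dot h .$$
Thus $h$ increases. By (8), the interval has length at most $\frac2{\bar y}\int_{-2u^2}^{-L}\nu^{-1}\le\frac8{\bar y}e^{-L/4}<\eta/\epsilon$. Moreover $\int N\le8u^2/\bar y$, so the errors are $o(1)$ by (11). The interval can therefore end only when $h=-L$. This happens at a time $t_L<\eta/\epsilon$.

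*Step III. Errors after the sweep.* Let $t_e$ be the first time in $[t_L,T]$ with $h=-L-W$, and let $t_e=T$ if there is none. On $[t_L,t_e]$, as long as the errors are at most $\eta$, (E4) shows that at most $u$ points have $z_i\ge0$. Then (11) bounds the errors by $C\delta(u^2+uT)=o(1)$. By continuity,
$$\max_i|\zeta_i|\le\eta\ \text{ on }[0,t_e],\qquad N\le\#\{i:z_i\ge0\}\le u\ \text{ on }[t_L,t_e].\tag{12}$$

*Step IV. A lost race is a lower barrier.* Take $w=4\eta$. Before $t^\dagger$, some foe lies above $B$, and (E3) gives $\max_i\xi_i\le M-L$. Since $\dot B\ge2\epsilon$, we get $t^\dagger\le M/(2\epsilon)$ and $t_L+t^\dagger<T$.

Let $t=t_L+t'\le t_e$ with $0\le t'\le t^\dagger$. By (7), (12) and $\epsilon t_L\le\eta$:

- If $h(t)>H(t')-\eta$, every friend with $\xi_i\le A(t')$ has $z_i(t)<\xi_i-H(t')+\epsilon t'+3\eta<0$.
- If $h(t)<H(t')$, every foe with $\xi_j>B(t')$ has $z_j(t)>\xi_j-H(t')-\epsilon t'-2\eta>0$.

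So for almost every $t'<t^\dagger$ with $-\eta<h(t)-H(t')<0$, we have $\dot h\ge J(B)-I(A)=\dot H$. The difference $h(t)-H(t')$ starts at zero, and hence it stays nonnegative. In particular $h\ge-L$, which forces $t_e\ge t_L+t^\dagger$.

If the race is lost, the first item shows that all friends have $z_i<0$ at time $t_L+t^\dagger$. At that time every foe has $z_j\le\xi_j+L+\eta\le M$. Lemma A.1 (S1) now gives (S2).

*Step V. A won race is an upper barrier.* Take $w=-4\eta$. We claim that $h\le H$ on $[0,t_e]$. Initially $h(0)<H(0)$. Consider any $t\le t_e$ such that $h\le H+\eta$ on $[0,t]$.

First, every friend with $\xi_i>A(t)$ is active throughout $[0,t]$. Indeed, if it is active on $[0,t_1)$, then $\tau_i(t_1)=t_1$, and
$$z_i(t_1)\ge\xi_i-H(t_1)+\epsilon t_1-2\eta=\xi_i-A(t_1)+2\eta>0.$$

Second, suppose that $h(t)>H(t)$ and that a foe has $z_j(t)\ge0$. Then $\xi_j-\epsilon\tau_j(t)>H(t)-\eta$. Since $\dot H\ge\epsilon$, for $0\le t_1\le t-3\eta/\epsilon$ we get
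$$z_j(t_1)\ge\xi_j-\epsilon\tau_j(t)-H(t_1)-2\eta>H(t)-H(t_1)-3\eta\ge0.$$
So $\epsilon\tau_j(t)\ge\epsilon t-3\eta$, and therefore $\xi_j>H(t)+\epsilon t-4\eta=B(t)$.

Together, these facts give $\dot h\le J(B)-I(A)\le\dot H$ almost everywhere on $\{h>H\}$, up to the first time $h-H$ reaches $\eta$. So $h-H$ never becomes positive, which proves the claim. If the race is won, the first fact then shows that some friend is active throughout $[0,t_e]$.

*Step VI. Escape.* Suppose that the race is won but $G<1$ on $[t_L,t_e]$. On this interval, (7), (12) and Step V give
$$\dot G=D^2+\epsilon\sum_j\chi_j^2+O(\delta N^2)\ge D^2+\epsilon-C\delta u^2 .$$
By (E3), $G(t_L)\ge-M$. Hence $\int_{t_L}^{t_e}(D^2+\epsilon)\le M+2$. It follows that $t_e<T$. By Cauchy–Schwarz, it also follows that $|h(t_e)+L|\le\sqrt{T(M+2)}<W$. This contradicts the definition of $t_e$ and proves (S3). ∎

### C.4 Proofs of Theorem 4.2 and Corollary 4.3

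Fix $q>0$. By continuity of $Q$ in $p$, Lemma C.2 and (10), we can choose $\eta$, then $L$, then $M$, so that for large $n$:

- the event $\mathcal E$ has probability at least $1-q$;
- the event that $\mathcal E$ holds and the race with $w=4\eta$ is lost has probability at least $Q-q$;
- the event that $\mathcal E$ holds and the race with $w=-4\eta$ is won has probability at least $1-Q-q$.

By Lemmas C.3 and A.1, a positive neuron in the first event has $G(T')\ge1/2$, and so does a negative neuron in the third. A negative neuron in the second event is dead and motionless from $T'$ on.

Each event depends only on the initialization of the neuron in question. The events are therefore independent across neurons, even though the trajectories interact. The law of large numbers, followed by $q\to0$, proves (S1) and (S2). Statement (S3) follows from (12) at time $t_L$. ∎

For Corollary 4.3, use concentration on the sphere in case (i) and Bernstein's inequality in case (ii). A union bound over pairs shows that, with probability tending to one, the left side of (2) is at most a constant times $\sqrt{\log n/d}=o(1/\log n)$. Apply Theorem 4.2 conditionally on the data, and evaluate $Q$ by Theorem 4.1 (S3). ∎

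## D Proofs for the Dynamics after Phase I

Both remaining theorems concern Gram matrices of the form
$$\langle x_i,x_j\rangle=c\,(1+\beta y_iy_j+\epsilon\mathbb 1_{i=j}),\qquad\beta\ge0.$$
Put $\hat\tau_j=\int_0^t\lambda_j\chi_j$, $\ell=\sum_js_j\hat\tau_j$ and $\Sigma=\sum_j\hat\tau_j$. Then (5) integrates exactly, for all times, to
$$z_i=z_i(0)+\ell+s_i(\epsilon\hat\tau_i+\beta\Sigma).\tag{13}$$
Call a friend $i$ an *anchor* if $z_i>0$ and $z_i>z_j$ for every foe $j$.

**Lemma D.1.** An anchor remains active forever.

*Proof.* By (13), $z_i-z_j$ is nondecreasing for every foe $j$. Let $z_*>0$ be the minimum of $z_i$ and of these differences at a time when $i$ is an anchor. Whenever $z_i<z_*$ later on, all foes have negative preactivation, so $\dot z_i\ge0$. Hence $z_i\ge z_*$ forever. ∎

### D.1 Proof of Theorem 4.4

Let $e_{-1},e_0,\dots,e_n$ be orthonormal, let $K>0$ and $\beta=K/u^2$, and set
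$$x_i=\sqrt c\,\big(e_0+\sqrt\beta\,y_ie_{-1}+\sqrt\epsilon\,e_i\big).$$
The left side of (2) is $2c\beta$, which is of order $K/\log n$. With the independent Gaussians $g_i'=\langle g,e_i\rangle$,
$$z_i(0)=ug_i'+ug_0'/\sqrt\epsilon+\sqrt{K/\epsilon}\;y_ig'_{-1}.$$
Let $i$ be the friend with the largest $g_i'$. The variable $u(\max_{\text{foes}}g_j'-g_i')$ is tight and does not depend on $K$. So, for $K$ and then $n$ large, with probability at least $1-q/2$ we have
$$z_i(0)>u^2/2\qquad\text{and}\qquad z_i(0)-z_j(0)>-K\ \text{ for all foes }j.$$
On this event, (13) gives $z_i\ge z_i(0)-\Sigma>0$ while $\Sigma\le u^2/2$. If $\Sigma$ ever reaches $u^2/2$, then at that moment $z_i-z_j>-K+2\beta\Sigma=0$, so $i$ is an anchor. In either case the neuron lives forever. The law of large numbers completes the proof. ∎

### D.2 Proof of Theorem 4.5

We use the following result, stated for our network.

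**Lemma D.2 (Lyu and Li [15, Theorem 4.4]).** If $\mathcal L(\theta(t_0))<1/n$ for some $t_0$, then every limit point of $\theta(t)/\|\theta(t)\|$ is a positive multiple of a KKT point, in Clarke's sense, of the problem $\min\frac12\|\theta\|^2$ subject to $y_if(x_i;\theta)\ge1$ for all $i$.

Here $\beta=0$. The Gram matrix is at least $(1-c)I_n$, so the inputs are linearly independent and $d\ge n$.

*Step I. Survivors have anchors.* Consider a neuron in the first or third event of Section C.4, according to its sign. It has $G\ge1/2$ on $[T,T']$, so some friend is active at each such time. By (6), some friend has
$$\hat\tau_i(T')\ge\frac{T'-T}{2n}\ge\frac{u\sqrt n}{C}.$$
By (E1), the initial preactivations differ by at most $5u^2$. So by (13), this friend lies above all foes at time $T'$. The highest friend is then an anchor.

Thus, with probability tending to one, all but $o(m)$ neurons are either dead and motionless or have an anchor, and both signs have a neuron with an anchor. The rest of the proof is deterministic. We return to the original time, with $z_i=\langle b_k,x_i\rangle/c$ and $\hat\tau_i=\frac{|a_k|}n\int_0^t\lambda_i\chi_{ki}$. Then (13) still holds, and $b_k(t)=b_k(0)+\sum_is_i\hat\tau_ix_i$.

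*Step II. An unbounded neuron activates all its friends.* Let $V=\sum_{\text{friends}}\hat\tau_i$ and $Z=\max_i|z_i(0)|$. We claim that
$$Z+\ell(t)\ge(1-c)^n\,(Z+V(t)).\tag{14}$$
Number the foes with $\hat\tau_j(t)>0$ as $1,\dots,q$, in the order of the last time $t_j\le t$ at which $z_j\ge0$. Put $R_j=Z+V(t)-\sum_{j'\le j}\hat\tau_{j'}(t)$. At time $t_j$, the quantities $\hat\tau_1,\dots,\hat\tau_j$ already have their values at time $t$. So (13) gives
$$0\le z_j(t_j)\le R_j-\epsilon(R_{j-1}-R_j).$$
Hence $R_j\ge\frac\epsilon{1+\epsilon}R_{j-1}=(1-c)R_{j-1}$. Since $R_q=Z+\ell(t)$, this proves (14).

If $V$ is bounded, then so is $\sum_{\text{foes}}\hat\tau_j=V-\ell\le V+Z$, and the neuron is bounded. Otherwise $\ell\to\infty$, and all friends are active from some time on. Let $\mathcal U_\pm$ be the sets of positive and negative neurons of the second kind.

*Step III. The loss vanishes.* Since $\int_0^\infty\|\dot\theta\|^2<\infty$, linear independence gives $\int_0^\infty(\lambda_i\chi_{ki})^2<\infty$ for all $k$ and $i$. If $i$ is an anchor of some neuron, then $\int_0^\infty\lambda_i^2<\infty$, so $y_if(x_i;\theta(t))$ is unbounded above. Some neuron of sign $y_i$ is therefore unbounded.

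It follows that $\mathcal U_+$ and $\mathcal U_-$ are both nonempty. By Step II, $\int_0^\infty\lambda_i^2<\infty$ for every $i$. As the loss is monotone, $\mathcal L\to0$ and $\|\theta\|\to\infty$.

*Step IV. The limit direction is unique.* Let $\theta^*$ be a KKT point given by Lemma D.2. There are multipliers $\mu_i\ge0$, vanishing on slack constraints, and gates $\chi_{ki}$ for $\theta^*$ such that
$$b_k^*=\sum_is_{ki}\mu_i\chi_{ki}x_i,\qquad \frac{\langle b_k^*,x_i\rangle}c=S_k+\epsilon s_{ki}\mu_i\chi_{ki},\qquad S_k=\sum_js_{kj}\mu_j\chi_{kj},$$
where $s_{ki}=y_i\,\mathrm{sgn}(a_k)$.

Suppose $S_k\le0$. A foe with $\mu_j\chi_{kj}>0$ would then have negative preactivation, which is impossible. So $S_k$ is a sum of nonnegative terms, all of which must vanish, and $b_k^*=0$. Every nonzero neuron therefore has $S_k>0$ and is active on all its friends. Its coefficients on the friends are the $\mu_i$, and they are not all zero.

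By feasibility, there are nonzero neurons of both signs, and they lie in $\mathcal U_\pm$. By Step II, any two neurons in $\mathcal U_+$ have the same coefficients on their friends up to bounded terms, and likewise in $\mathcal U_-$. Hence the nonzero neurons of $\theta^*$ are exactly those in $\mathcal U_+\cup\mathcal U_-$.

Now consider the problem of minimizing $\frac12\|\theta\|^2$ over networks supported on $\mathcal U_+\cup\mathcal U_-$, subject to
$$\frac{\kappa_2}{\sqrt m}\Big(\sum_{k:\,s_{ki}=1}\langle b_k,x_i\rangle-\sum_{k:\,s_{ki}=-1}\sigma(\langle b_k,x_i\rangle)\Big)\ge1\qquad\text{for all }i.$$
This problem is convex with a strictly convex objective, and $\theta^*$ satisfies its KKT conditions. So $\theta^*$ is its unique solution. The direction therefore converges, and $\mathcal K_\pm^\infty=\mathcal U_\pm$.

The problem is invariant under permutations of the neurons of one sign, and under orthogonal maps that permute the inputs of one class. By uniqueness, $\mu_i=X/n_+$ on the positive class and $\mu_i=Y/n_-$ on the negative class, for some $X,Y>0$. In particular, all constraints are tight and $\int_0^\infty\lambda_i=\infty$ for every $i$. So every neuron with an anchor belongs to $\mathcal U_+\cup\mathcal U_-$. Together with Step I, this proves (S1) and gives $\alpha_\infty=1-Q+o(1)$.

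*Step V. The form of the limit.* Write $m_\pm=|\mathcal K_\pm^\infty|$. The inner product of $\bar x_\pm$ with an input is $c_\pm$ within its class and $c$ across classes. By symmetry and the gate conditions, the nonzero positive and negative neurons of $\theta^*$ are
$$X\bar x_+-\min\{Y,cX/c_-\}\,\bar x_-\qquad\text{and}\qquad Y\bar x_--\min\{X,cY/c_+\}\,\bar x_+ .$$

Suppose $cY\le c_+X$. The negative neurons then have preactivation $0$ on positive points and $c_*Y/c_+\le c_*X/c$ on negative points. The positive neurons have preactivation at least $c_*X/c_-$ on positive points. Since the two classes have equal margins, $m_+c_*X/c_-\le m_-c_*X/c$. This says $\alpha_\infty\ge c/c_-=1-o(1)$, which contradicts $Q>0$.

So $cY>c_+X$. The negative neurons are then active on every point, and the two vectors above are $Xv_+$ and $X(\omega\bar x_--\bar x_+)$, with $\omega=Y/X$. Equality of the margins reads
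$$m_+c_*/c_--m_-(c\omega-c_+)=m_-(c_-\omega-c).$$
Solving for $\omega$ proves (S2).

*Step VI. The margin.* Let $\rho=\|\bar x_+-\bar x_-\|$, so that $\rho^2=(1-c)(1/n_++1/n_-)=\Theta(1/n)$. Since $c_\pm-c$ and $c_*$ are $O(1/n)$, we have $v_\pm=\pm(\bar x_+-\bar x_-)+O(1/n)$. All preactivations of $v_\pm$ are nonnegative and all margins are equal. Therefore
$$\gamma(\bar\theta)=\frac{\kappa_2}{2\sqrt m}\cdot\frac{\langle m_+v_+-m_-v_-,\ \bar x_+-\bar x_-\rangle}{\sqrt{m_+\|v_+\|^2+m_-\|v_-\|^2}}=(1+o(1))\,\frac{\kappa_2\rho}2\sqrt{\frac{m_++m_-}m}.\tag{15}$$

It remains to find the maximum margin. Given any vector $b$, let $\mathcal A$ be its set of active positive points, and let $q=|\mathcal A|/n_+$. Using $\sigma(z)\ge qz$,
$$\frac1{n_+}\sum_{y_i=1}\sigma(\langle b,x_i\rangle)-\frac1{n_-}\sum_{y_j=-1}\sigma(\langle b,x_j\rangle)\le\Big\langle b,\ \frac1{n_+}\sum_{i\in\mathcal A}x_i-q\bar x_-\Big\rangle\le\rho\|b\|.$$
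The last step holds because the coefficients of the inputs sum to zero, so the vector has squared norm $(1-c)(q/n_++q^2/n_-)\le\rho^2$. The same bound holds with the classes exchanged. Summing over neurons and applying Cauchy–Schwarz gives $\gamma(\theta)\le\kappa_2\rho/2$ for every $\theta\ne0$.

Conversely, set all positive neurons to $\bar x_+-\frac c{c_-}\bar x_-$ and all negative neurons to $\bar x_--\frac c{c_+}\bar x_+$. Each has preactivation zero on its foes. On its friends, its preactivation equals its squared norm, which is $(1+o(1))\rho^2$. This network has normalized margin $(1+o(1))\kappa_2\rho/2$.

Finally, $(m_++m_-)/m=1-Q/2+o(1)$, so (15) gives (S3). ∎

## References

[1] K. B. Athreya and S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Annals of Mathematical Statistics*, 39, 1968.

[2] F. Bachoc, J. Bolte, R. Boustany, and J.-M. Loubes. When majority rules, minority loses: bias amplification of gradient descent. arXiv:2505.13122, 2025.

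[3] S. M. Berman. Limit theorems for the maximum term in stationary sequences. *Annals of Mathematical Statistics*, 35, 1964.

[4] J. Bertrand. Solution d'un problème. *Comptes Rendus de l'Académie des Sciences*, 105, 1887.

[5] E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.

[6] E. Boursier, L. Pillaud-Vivien, and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.

[7] D. Chistikov, M. Englert, and R. Lazić. Learning a neuron by a shallow ReLU network: dynamics and implicit bias for correlated inputs. *NeurIPS*, 2023.

[8] E. Cornacchia, J. Hązła, I. Nachum, and A. Yehudayoff. Regularization by misclassification in ReLU neural networks. arXiv:2111.02154, 2021.

[9] L. Dana, L. Pillaud-Vivien, and F. Bach. Convergence of shallow ReLU networks on weakly interacting data. *NeurIPS*, 2025.

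[10] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20, 2020.

[11] S. C. Douglas and J. Yu. Why ReLU units sometimes die: analysis of single-unit error backpropagation in neural networks. arXiv:1812.05981, 2018.

[12] E. Francazi, M. Baity-Jesi, and A. Lucchi. A theoretical analysis of the learning dynamics under class imbalance. *ICML*, 2023.

[13] J. Gillis. Centrally biased discrete random walk. *Quarterly Journal of Mathematics*, 7, 1956.

[14] L. Lu, Y. Shin, Y. Su, and G. E. Karniadakis. Dying ReLU and initialization: theory and numerical examples. *Communications in Computational Physics*, 28, 2020.

[15] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

[16] H. Maennel, O. Bousquet, and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

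[17] H. Min, E. Mallada, and R. Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. *ICLR*, 2024.

[18] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41, 1954.

[19] B. Rister and D. L. Rubin. Probabilistic bounds on neuron death in deep rectifier networks. arXiv:2007.06192, 2020.

[20] G. Vardi, O. Shamir, and N. Srebro. On margin maximization in linear and ReLU networks. *NeurIPS*, 2022.

[21] M. Wang and C. Ma. Understanding multi-phase optimization dynamics and rich nonlinear behaviors of ReLU networks. *NeurIPS*, 2023. arXiv:2305.12467.
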